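# The spectral quantity of random checkerboards on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut $\mathbb T^d$ into $n^d$ equal cells, and let $\omega^n_\varepsilon$ contain each cell independently with probability $\varepsilon$. The large-time observability of waves involves two numbers: the least time that a geodesic spends in this set, and the least mass $g_1$ that a Laplace eigenfunction puts in it. We study the second one. For fixed $\varepsilon\in(0,1)$, with probability tending to one, $\varepsilon-g_1$ has exact order $1/n$ if $d\ge5$ and $\sqrt{\log\log n}/n$ if $d=4$. It equals $n^{-1+o(1)}$ if $d=2,3$. For $d\ge3$ we also find how small $\varepsilon$ may be if $g_1\sim\varepsilon$ is to hold. When $d\ge5$ the condition is $\varepsilon n^2\to\infty$, and no deterministic choice of cells works below this scale. The main tool is a matrix sampling inequality without logarithmic loss.

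## 1. Introduction

### Motivation

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. To a measurable set $\omega$, with indicator $\chi_\omega$, one attaches a geometric and a spectral quantity:
$$\ell^T(\omega)=\inf_\gamma\frac1T\int_0^T\chi_\omega(\gamma(t))\,dt,\qquad g_1(\omega)=\inf_\phi\int_\omega|\phi|^2 .$$
Here $\gamma$ runs over unit-speed geodesics, and $\phi$ over all nonconstant, $L^2$-normalized eigenfunctions of $\Delta$. Plane waves show that $g_1(\omega)\le|\omega|$.

Humbert, Privat and Trélat [10] proved that the observability constant $C_T(\omega)$ of the wave equation satisfies
$$\lim_{T\to\infty}\frac{C_T(\omega)}T=\min\Big(\frac12g_1(\omega),\alpha\Big),\qquad \alpha\le\frac12\lim_{T\to\infty}\ell^T(\overline\omega),\tag{1}$$
where $\alpha$ is a high-frequency constant. By orthogonality in time, $g_1(\omega)$ is also the observability constant of the Schrödinger equation, averaged over one period.

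### Origin of the question

For a random checkerboard of density $\varepsilon$, $\ell^T$ converges in probability to $\varepsilon$. This was proved in [11] for $d=2$, and by Gohier [8] in every dimension. We ask about the other term of (1). *How close to $\varepsilon$ is $g_1$, and how sparse can the checkerboard be before some eigenfunction loses its share of mass?*

It is classical that $g_1(\omega)>0$ for nonempty open sets, by the clustering of lattice points on spheres [7]. Burq, Germain, Sorella and Zhu [6] give necessary conditions and sufficient conditions for such inequalities with a fixed measure in place of $\chi_\omega$. Lester and Rudnick [13] study small-scale equidistribution for almost all members of an eigenbasis. Privat, Trélat and Zuazua [15] optimize the analogue of $g_1$ for a fixed eigenbasis. Our question requires estimates for all eigenfunctions at once, with sharp dependence on the mesh.

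### Presentation of the model

Divide $\mathbb T^d$ into $M=n^d$ closed cubic cells $c$ of side $1/n$. Let $(X_c)$ be independent Bernoulli variables of parameter $\varepsilon$, and let $\omega^n_\varepsilon$ be the union of the cells with $X_c=1$.

Throughout, $n$ is large. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and on any parameter shown as a subscript. "With high probability" means with probability tending to $1$ as $n\to\infty$.

Write $e(t)=e^{2\pi it}$ and $S_m=\{\xi\in\mathbb Z^d:|\xi|^2=m\}$. For a finite set $\Lambda\subset\mathbb Z^d$, let $E_\Lambda$ be the span of the functions $e(\xi\cdot x)$, $\xi\in\Lambda$. For real bounded $h$, the matrix $[h]_\Lambda=(\hat h(\xi-\xi'))_{\xi,\xi'\in\Lambda}$ represents the form $\int h|u|^2$ on $E_\Lambda$. Set
$$\|h\|_*=\sup_\phi\Big|\int h|\phi|^2\Big|=\sup_{m\ge1}\big\|[h]_{S_m}\big\|.$$
This seminorm is translation invariant, and $|h|\le h'$ implies $\|h\|_*\le\|h'\|_*$.

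The answer depends on the largest mass that an eigenfunction can put in one cell:
$$\rho_n=\|\chi_c\|_*.$$
A *$K$-cube* is an integer translate of $\{1,\dots,K\}^d$. Let $N_d(K)$ be the maximum of $\#(S_m\cap Q)$ over $m\ge1$ and $K$-cubes $Q$.

**Proposition 1.1.** We have $\rho_n\asymp n^{-d}N_d(n)$. Moreover:

- $n^2\rho_n\asymp1$ if $d\ge5$;
- $n^2\rho_n\asymp\log\log n$ if $d=4$;
- $\log\log n\lesssim n^2\rho_n\le n^{o(1)}$ if $d=3$;
- $\log(n^2\rho_n)\asymp\log n/\log\log n$ if $d=2$.

The proof uses classical methods and is given in the appendix. See [4, 20] for related counts of lattice points in spherical regions.

### Main results

**Theorem 1.2.** Let $d\ge3$, let $\varepsilon\in(0,1)$ be allowed to depend on $n$, and put $v=\varepsilon(1-\varepsilon)$. With high probability:

(i) $\varepsilon-g_1(\omega^n_\varepsilon)\gtrsim\min(v,\sqrt{v\rho_n})$, provided $vn^d\to\infty$;

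(ii) $\displaystyle\sup_\phi\Big|\int_{\omega^n_\varepsilon}|\phi|^2-\varepsilon\Big|\lesssim\sqrt{v\rho_n}+\rho_n$.

For $d=2$, (ii) holds with $\rho_n\log n$ in place of $\rho_n$.

**Corollary 1.3 (Rate).** Fix $\varepsilon\in(0,1)$. With high probability,
$$\varepsilon-g_1(\omega_\varepsilon^n)\asymp\sqrt{\varepsilon(1-\varepsilon)}\times\begin{cases}1/n,&d\ge5,\\ \sqrt{\log\log n}/n,&d=4,\\ \sqrt{\rho_n},&d=3,\end{cases}$$
and $\log\big(n(\varepsilon-g_1(\omega_\varepsilon^n))\big)\asymp\log n/\log\log n$ if $d=2$. For every $d\ge2$, with high probability, $\alpha<\frac12g_1$ in (1).

**Corollary 1.4 (Threshold).** Let $d\ge3$ and $\varepsilon=\varepsilon_n\in(0,\frac12]$. Then $g_1(\omega^n_\varepsilon)/\varepsilon\to1$ in probability if and only if $\varepsilon/\rho_n\to\infty$. If $\varepsilon/\rho_n\to0$, then $g_1(\omega^n_\varepsilon)/\varepsilon\to0$ in probability.

For example, take $\varepsilon=n^{-3/2}$. Most rows of cells are then empty, so $\ell^T=0$ for all $T$. Yet every eigenfunction has mass $(1+o(1))\varepsilon$ in the checkerboard.

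The next theorem limits what can be gained by choosing the cells by hand.

**Theorem 1.5.** Let $d\ge2$ and let $\omega$ be any nonempty union of cells.

(a) If $|\omega|\le\frac14$, then $\big\|\chi_\omega-|\omega|\big\|_*\gtrsim\sqrt{|\omega|}/n+n^{-2}$.

(b) $g_1(\omega)\le C|\omega|\exp\big(-C^{-1}(\rho_n/|\omega|)^{1/d}\big)$, where $C=C(d)$.

Thus, for $d\ge5$, $\varepsilon\le\frac15$ and $\varepsilon n^d\to\infty$, the random checkerboard is optimal in the sense of (a), up to a constant, among all unions of cells of the same measure.

**Remark 1.6.** Some restriction on $|\omega|$ is needed in (a). Every $|\phi|^2$ is invariant under translation by $(\frac12,\dots,\frac12)$, so a half-torus always has mass exactly $\frac12$. We do not identify limiting constants, nor the exact order of $\rho_n$ for $d=2,3$.

## 2. Proof of (i) and of Theorem 1.5

The lower bounds are the easier part. We begin with a set of frequencies that are nearly in phase across a cell.

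**Lemma 2.1.** There are $m\ge1$, a set $\Lambda_0\subset S_m$ with $N_0\asymp N_d(n)$ elements, and $\xi_0\in\Lambda_0$, such that
$$|2\pi(\xi-\xi_0)\cdot y|\le\pi/4\qquad\big(\xi\in\Lambda_0,\ |y|_\infty\le1/(2n)\big).\tag{2}$$
For every cell, $\|[\chi_c]_{\Lambda_0}\|\ge N_0/(2M)$.

*Proof.* Split an extremal $n$-cube into $(4d)^d$ parts of side at most $n/(4d)$, and keep the part with the most points of $S_m$. This gives (2). If $x_c$ is the centre of $c$, the unit vector $u=N_0^{-1/2}\sum_{\xi\in\Lambda_0}e(\xi\cdot(x-x_c))$ satisfies $|u|^2\ge N_0/2$ on $c$. ∎

*Proof of (i), assuming (ii).* Put $A_c=[\chi_c]_{\Lambda_0}$ and $r=\operatorname{tr}A_c=N_0/M\asymp\rho_n$. Let $Z=\sum_c(X_c-\varepsilon)A_c$ and $\mu_j=N_0^{-1}\operatorname{tr}Z^j$.

The numbers $w_{cc'}=\operatorname{tr}(A_cA_{c'})$ satisfy $0\le w_{cc'}\le r^2$, $\sum_{c'}w_{cc'}=r$ and $w_{cc}\ge r^2/4$. Hence $\mathbb E\mu_2\ge vr/4$, and
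$$\operatorname{Var}\mu_2\le\frac{2v^2Mr^3+vMr^4}{N_0^2}=(vr)^2\Big(\frac2{N_0}+\frac1{vM}\Big).$$
So $\mu_2\ge vr/5$ with high probability. Also $\mathbb E\mu_1^2=v/M$.

Let $-a$ be the least eigenvalue of $Z$, and let $U\ge\|Z\|$ be the bound given by (ii). The inequality $\operatorname{tr}[(U-Z)(Z+a)]\ge0$ yields
$$\varepsilon-g_1(\omega_\varepsilon^n)\ge a\ge\mu_2/U-2|\mu_1|.\tag{3}$$
The first term on the right is $\gtrsim\min(v,\sqrt{v\rho_n})$. The second is negligible in probability, because $vM\to\infty$ and $\rho_nM\to\infty$. ∎

*Proof of Theorem 1.5.* (a) We use an $L^2$ average, as in Roth's method in discrepancy theory. Put $D=\|\chi_\omega-|\omega|\|_*$, and call $k\in\mathbb Z^d$ *even* if $|k|^2$ is even.

Averaging $\chi_\omega$ with its translate by $(\frac12,\dots,\frac12)$ keeps exactly the even frequencies. Hence $\sum_{k\text{ even}}|\hat\chi_\omega(k)|^2\ge|\omega|/2$.

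Let $F_K$ be the Fejér kernel, with $\hat F_K(k)=\prod_i(1-|k_i|/K)_+$. It is a probability density, and
$$\int_{[-1/2,1/2]^d}|y|^{1/2}F_K(y)\,dy\lesssim K^{-1/2}.\tag{4}$$
Since $\|\chi_\omega-\chi_{\omega+y}\|_2^2\lesssim n|y||\omega|$, we get $\|\chi_\omega-F_K*\chi_\omega\|_2^2\lesssim n|\omega|/K$. Take $K$ to be a large constant multiple of $n$. The frequencies with $|k|_\infty\ge K$ then contribute at most $|\omega|/8$, and $k=0$ contributes at most $|\omega|/4$. Thus
$$\sum_{k\text{ even},\ 0<|k|_\infty<K}|\hat\chi_\omega(k)|^2\ge|\omega|/8.$$

Fix such a $k$, and write $k=qk'$ with $k'$ primitive. The equation $|\xi|=|\xi-k|$ reads $\xi\cdot k'=q|k'|^2/2$. The right side is an integer, so there is an integer solution. This hyperplane contains $k/2$, and its direction is spanned by the vectors $k_je_i-k_ie_j$. It therefore contains an integer point of size $O(n)$.

The map $x\mapsto x\cdot k$ takes $O(n^2)$ values on an $n$-cube. Taking differences in its largest fibre, we obtain $\gtrsim n^{d-2}$ solutions with $|\xi|\le Cn$. Consequently
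$$n^dD^2\gtrsim\sum_{1\le m\le C^2n^2}\big\|[\chi_\omega-|\omega|]_{S_m}\big\|_{HS}^2\gtrsim n^{d-2}|\omega|.$$
This gives the first term of (a). The second term matters only when $n^2|\omega|$ is small, and then $D\ge\rho_n-|\omega|\gtrsim n^{-2}$.

(b) Let $s=\lfloor(N_0/(2M|\omega|))^{1/d}\rfloor$. If $s=0$, use $g_1(\omega)\le|\omega|$. Otherwise, let $V$ consist of the $u\in E_{\Lambda_0}$ such that all derivatives of $e(-\xi_0\cdot x)u$ of order less than $s$ vanish at the centres of the cells of $\omega$. These are at most $s^dM|\omega|$ conditions, so $\dim V\ge N_0/2$.

By (2) and Taylor's formula, $|u(x)|\le\sqrt{N_0}\,\|u\|_2/s!$ for $u\in V$ and $x\in\omega$. An orthonormal basis of $V$ therefore satisfies $\sum_j|u_j|^2\le N_0/(s!)^2$ on $\omega$. Integrating gives $g_1(\omega)\le2|\omega|/(s!)^2$. Since $N_0/M\asymp\rho_n$, this proves (b). ∎

## 3. Outline of the proof of (ii)

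We use two published results.

**Proposition 3.1** (matrix Bernstein inequality [19]). Let $Z_c$ be independent centred Hermitian $N\times N$ matrices with $\|Z_c\|\le R$ and $\|\sum\mathbb EZ_c^2\|\le\sigma^2$. Then, for $x>0$,
$$\mathbb P\Big(\Big\|\sum Z_c\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\sigma^2+2Rx/3}\Big).$$

**Proposition 3.2** (Bourgain–Demeter [3]). Let $p=2(d+1)/(d-1)$ and $\kappa>0$. If $\Lambda\subset\mathbb Z^d$ lies on a sphere of radius $r$, with any centre, then $\|u\|_p\lesssim_\kappa(1+r)^\kappa\|u\|_2$ for all $u\in E_\Lambda$.

This is their discrete restriction theorem for separated subsets of the unit sphere, after translating and dilating the frequencies. By periodicity, averages of $|u|^p$ over large balls converge to its integral over $\mathbb T^d$.

### 3.1. Sketch of the proof

As in [8], we reduce an infinite family of tests to polynomially many classes.

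1. Convolution with $F_K$ localizes the problem to the sets $S_m\cap Q$, where $Q$ is a $K$-cube. Up to translation, there are polynomially many of them.
2. Proposition 3.1 then gives (ii) with an extra logarithm. This suffices for $d=2$. It also suffices for the frequencies of the checkerboard well above $n$, where we gain a power of $n$.
3. To remove the logarithm, we add signed cells one at a time. A resolvent equation shows that few eigenvalues exceed the expected size. By Proposition 3.2, most cells interact only weakly with the corresponding eigenvectors, so these eigenvalues cannot move far.

### 3.2. Comparison with known sampling theorems

The inequalities of Rudelson [16] and Tropp [19] lose a logarithm, which is unavoidable in general. The theory of [2, 5] removes it from the variance term for sufficiently noncommutative sums. For non-Gaussian sums it keeps a term $R\log N$, which is too large at our threshold.

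The covariance estimates of Srivastava and Vershynin [17] and of Tikhomirov [18] have no such term. They concern rank-one matrices, and their constants depend on moment bounds. Proposition 5.3 below allows higher rank and tolerates a small power loss in the moment bound, such as the one in Proposition 3.2.

Its proof adapts three classical devices: the resolvent method of Marchenko and Pastur [14], the exponential potential of Ahlswede and Winter [1], and the iteration of Hoffmann-Jørgensen [9]. The idea of following a potential while samples are added also appears in [17].

## 4. Preliminaries

**Lemma 4.1.** Let $B=I_1\times\dots\times I_j\times\mathbb T^{d-j}$, where the $I_i$ are intervals with $|I_i|\le1/k_i$, for integers $1\le k_i\le k$. Then $\|\chi_B\|_*\lesssim N_j(k)/(k_1\cdots k_j)$.

*Proof.* The one-dimensional Fejér kernel of order $k_i$ is at least $4k_i/\pi^2$ on an interval of length $1/k_i$. So $\chi_B$ has a majorant $h$ whose Fourier coefficients are $O(1/(k_1\cdots k_j))$, and vanish unless $|\xi_i|<k$ for $i\le j$ and $\xi_i=0$ for $i>j$. Each row of $[h]_{S_m}$ has at most $2^jN_j(k)$ nonzero entries. Schur's test concludes. ∎

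**Lemma 4.2.** For $0<\kappa\le\frac12$ and $K\ge1$,
$$\big\|\,|\chi_c-F_K*\chi_c|\,\big\|_*\lesssim_\kappa n^{-2+\kappa}(n/K)^{1/2}.$$

*Proof.* By (4), it suffices to show that $\|\,|\chi_c-\chi_{c+y}|\,\|_*\lesssim_\kappa n^{-2+\kappa}(ns)^{1/2}$, where $s=|y|_\infty$. If $s\ge1/n$, use the bound $2\rho_n$. If $0<s<1/n$, the symmetric difference is covered by $2d$ boxes having one side at most $s$ and the others at most $1/n$. Proposition 1.1 gives $N_2(k)\lesssim_\kappa k^\kappa$. Lemma 4.1 with $j=2$ then gives the bound $C_\kappa s^{1-\kappa}/n=C_\kappa n^{-2+\kappa}(ns)^{1-\kappa}$. ∎

A *$K$-pattern* is a nonempty set $S_m\cap Q$, with $m\ge1$ and $Q$ a $K$-cube.

**Lemma 4.3.** We have $\|F_K*h\|_*\le\sup_\Lambda\|[h]_\Lambda\|$, where $\Lambda$ runs over the $K$-patterns.

*Proof.* Let $\phi_Q$ be the part of $\phi$ with frequencies in $Q$. Exactly $K^d\hat F_K(\xi-\xi')$ of the $K$-cubes contain both $\xi$ and $\xi'$. Hence
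$$\int(F_K*h)|\phi|^2=K^{-d}\sum_Q\int h|\phi_Q|^2,\qquad K^{-d}\sum_Q\|\phi_Q\|_2^2=1.\qquad∎$$

## 5. Proof of (ii)

By exchanging the two colours, we may assume that $\varepsilon\le\frac12$, so that $\varepsilon\le2v$.

### 5.1. Number of classes of patterns

Two patterns are in the same *class* if they are translates of each other. The matrix $[h]_\Lambda$ depends only on the class of $\Lambda$.

**Lemma 5.1.** There are at most $K^{d(d+1)}$ classes of $K$-patterns. Each $K$-pattern lies on a sphere of radius $\lesssim K^{2d+1}$. If $S_m\cap Q$ lies in no hyperplane, then $\sqrt m\lesssim K^{2d+1}$.

*Proof.* Choose an affine basis $\xi_0,\dots,\xi_j$ of $\Lambda=S_m\cap Q$. In the affine hull of $\Lambda$, exactly one sphere passes through these points, and $\Lambda$ is its intersection with $Q$. So $\Lambda$ is determined by $d+1$ points of $Q$, repetitions allowed. This gives the count.

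Put $u_i=\xi_i-\xi_0$. The centre of that sphere is $\xi_0+\sum a_iu_i$, where $2\sum_ia_i\,u_i\cdot u_l=|u_l|^2$ for each $l$. This system is invertible and has integer coefficients of size $O(K^2)$. Cramer's rule gives $|a_i|\lesssim K^{2d}$, which bounds the radius. If $j=d$, this radius is $\sqrt m$. ∎

**Lemma 5.2.** Let $h_c=\chi_c$ for all $c$, or $h_c=\chi_c-F_K*\chi_c$ for all $c$. Put $R=\|\,|h_c|\,\|_*$ and $h=\sum_c(X_c-\varepsilon)h_c$. With high probability,
$$\|h\|_*\lesssim\sqrt{\varepsilon R\log n}+R\log n+n^{-3}.$$

*Proof.* Let $K'=n^{2d+5}$. Convolution with $F_K$ does not increase $\|\cdot\|_*$. So in both cases Lemma 4.2 gives
$$\|h-F_{K'}*h\|_*\le2M\|\chi_c-F_{K'}*\chi_c\|_*\lesssim n^{-3}.$$

For a pattern $\Lambda$, let $B:E_\Lambda\to L^2$ be multiplication by $|h_c|^{1/2}$. Then $[h_c]_\Lambda=B^*(\operatorname{sgn}h_c)B$ and $\|B\|^2\le R$. It follows that $\|[h_c]_\Lambda\|\le R$ and $[h_c]_\Lambda^2\le R\,[|h_c|]_\Lambda$. Since $\sum_c|h_c|\le2$ almost everywhere, Proposition 3.1 applies with $\sigma^2=2\varepsilon R$.

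The sizes of the $K'$-patterns and the number of their classes are polynomial in $n$. A union bound and Lemma 4.3 now control $\|F_{K'}*h\|_*$. ∎

Taking $h_c=\chi_c$ proves Theorem 1.2 for $d=2$.

### 5.2. Sampling within one class

**Proposition 5.3.** For each $\gamma\in(0,1]$ there is $\delta>0$ with the following property. Let $b\ge1$, and let $M$ be large in terms of $\gamma$. Let $A_1,\dots,A_M$ be positive semidefinite $N\times N$ matrices with $\sum_cA_c=I$. Suppose that $M^{\gamma-1}\le R\le1$ and that
$$\|A_c\|\le R,\qquad\operatorname{tr}A_c\le M^\delta R,\qquad\Big\|\sum_{c\in J}A_c\Big\|\le M^\delta\Big(\frac{\#J}M\Big)^\gamma\tag{5}$$
for every index $c$ and every set of indices $J$. Then, for independent Bernoulli variables $X_c$ of parameter $\varepsilon\in(0,\frac12]$,
$$\mathbb P\Big(\Big\|\sum_c(X_c-\varepsilon)A_c\Big\|>C_{\gamma,b}\big(\sqrt{\varepsilon R}+R\big)\Big)\le M^{-b}.$$

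*Proof.* Set
$$\beta=\gamma^2/2,\qquad\nu=\beta\gamma/600,\qquad\delta=\nu/2,\qquad\eta=M^{-\beta/24},\qquad B_c=A_c^{1/2}.$$
Taking traces gives $N\le M^{1+\delta}R\le M^2$.

For a unit vector $u$, the numbers $\|B_cu\|^2$ are at most $R$ and sum to $1$. At most $M^{1-\gamma/2}$ of them exceed $M^{-\gamma/2}R$, and by (5) those have sum at most $M^{\delta-\beta}$. Therefore $\sum_c\|B_cu\|^4\le2RM^{\delta-\beta}$. By Cauchy–Schwarz, for all vectors $u,w$,
$$\sum_c\|B_cu\|^2\|B_cw\|^2\le2RM^{\delta-\beta}\|u\|^2\|w\|^2.\tag{6}$$

Let $P_c^\pm$ be independent Poisson processes of rate one. Define
$$Y_s=\sum_c\big(P_c^+(s)-P_c^-(s)\big)A_c,\qquad t=-\log(1-\varepsilon),\qquad L=\sqrt{tR}+R.$$
We have $\varepsilon\le t\le2\varepsilon\le1$, $R\le L$, $tR\le L^2$ and $\mathbb EY_t^2\le2L^2I$.

**Step 1: few eigenvalues are large.** We prove that
$$\mathbb E\operatorname{tr}(Y_t-10L)_+\le3\eta^{1/3}LN.\tag{7}$$
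Let $z=x+i\eta L$ with $x\ge10L$. Put
$$G=(z-Y_t)^{-1},\qquad G_c^\pm=(z-Y_t\mp A_c)^{-1},\qquad T_c=B_cGB_c,$$
and write $\bar G=\mathbb EG$, $\bar T_c=\mathbb ET_c$. The resolvents have norm at most $1/(\eta L)$. The resolvent identity gives
$$W_c^\pm:=(I\mp T_c)^{-1}=I\pm B_cG_c^\pm B_c,\qquad B_cG_c^\pm=W_c^\pm B_cG,\qquad G_c^\pm-G=\pm GB_cW_c^\pm B_cG.$$
In particular $\|W_c^\pm\|\le2/\eta$.

A Poisson variable $P$ of mean $t$ satisfies
$$\operatorname{Var}f(P)\le t\,\mathbb E|f(P+1)-f(P)|^2,\qquad\mathbb E[Pf(P)]=t\,\mathbb Ef(P+1).\tag{8}$$
Tensorizing the inequality and using (6), we obtain, for unit vectors $u,w$,
$$\operatorname{Var}\langle u,Gw\rangle\le\frac{8t}{\eta^2}\,\mathbb E\sum_c\|B_cG^*u\|^2\|B_cGw\|^2\le\frac{16M^{\delta-\beta}}{\eta^6L^2}.$$
Sum over the entries of $T_c$ in an eigenbasis of $A_c$. Since $3\delta\le\beta/4$, this gives
$$\mathbb E\|T_c-\bar T_c\|_{HS}^2\le\frac{16M^{\delta-\beta}(\operatorname{tr}A_c)^2}{\eta^6L^2}\le\eta^8\frac{R^2}{L^2}.\tag{9}$$
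The identity in (8) gives
$$z\bar G-I=\mathbb E[Y_tG]=t\sum_cB_c\,\mathbb E\big[(W_c^+-W_c^-)B_cG\big].\tag{10}$$

Assume for the moment that $\|\bar G\|\le1/(4L)$. Then $\|\bar T_c\|\le R/(4L)\le\frac14$. Define
$$V_c^\pm=(I\mp\bar T_c)^{-1},\qquad\Sigma=t\sum_cB_c(V_c^+-V_c^-)B_c.$$
We have $\|V_c^\pm\|\le\frac43$ and $\|V_c^+-V_c^-\|\le R/L$. Since $\sum B_c^2=I$, any matrices $D_c$ satisfy $\|\sum B_cD_cB_c\|\le\max\|D_c\|$. Hence $\|\Sigma\|\le tR/L\le L$.

Next, $\|W_c^\pm-V_c^\pm\|\le3\eta^{-1}\|T_c-\bar T_c\|$. Replace $W_c^\pm$ by $V_c^\pm$ in (10), and call the error $\mathcal E$. By (9) and Cauchy–Schwarz, for unit vectors $u,w$,
$$|\langle u,\mathcal Ew\rangle|\le\frac{6t\eta^3R}L\sum_c\|B_cu\|\big(\mathbb E\|B_cGw\|^2\big)^{1/2}\le\frac{6t\eta^2R}{L^2}\le\eta.$$
Thus
$$\bar G=(z-\Sigma)^{-1}(I+\mathcal E),\qquad\|(z-\Sigma)^{-1}\|\le\frac1{9L},\qquad\|\mathcal E\|\le\eta.\tag{11}$$
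This improves our assumption to $\|\bar G\|\le2/(9L)$. Now $\bar G$ is continuous in $x$ and tends to $0$ as $x\to\infty$. So the assumption, and with it (11), holds for all $x\ge10L$.

For an invertible matrix $D$, we have $\|\operatorname{Im}D^{-1}\|\le\|D^{-1}\|^2\|\operatorname{Im}D\|$. Applying this to $I\mp\bar T_c$ gives $\|\operatorname{Im}\Sigma\|\le4L^2\|\operatorname{Im}\bar G\|$. Applying it to $z-\Sigma$ in (11) gives
$$\|\operatorname{Im}\bar G\|\le\frac{\eta L+4L^2\|\operatorname{Im}\bar G\|}{81L^2}+\frac\eta{9L}.$$
Therefore $\|\operatorname{Im}\bar G\|\le\eta/L$.

Let $\mu$ be the expected empirical spectral distribution of $Y_t$. Taking the normalized trace, we find $\mu([x-\eta L,x+\eta L])\le2\eta^2$ for $x\ge10L$. By covering, $\mu([10L,\eta^{-1/3}L])\le\eta^{2/3}$. This range contributes at most $\eta^{1/3}L$ to $\int(x-10L)_+\,d\mu$. The range beyond it contributes at most $2\eta^{1/3}L$, since $\int x^2d\mu\le2L^2$. This proves (7).

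**Step 2: no eigenvalue is much larger.** The trace of a convex function of a Hermitian matrix is convex, so $\operatorname{tr}(Y_s-10L)_+$ is a submartingale. By (7) and Doob's inequality, with probability at least $1-3\eta^{1/6}$, every $Y=Y_s$ with $s\le t$ satisfies
$$\operatorname{tr}(Y-10L)_+\le\eta^{1/6}LN.\tag{12}$$

Fix a Hermitian matrix $Y$ satisfying (12). Let $\Pi$ be its spectral projection on $(11L,\infty)$, and put $\tilde A_c=\Pi A_c\Pi$. Then
$$\sum_c\operatorname{tr}\tilde A_c=\operatorname{rank}\Pi\le\eta^{1/6}M^{1+\delta}R.$$
So at most $\eta^{1/12}M^{1+\delta}$ indices have $\|\tilde A_c\|>\eta^{1/12}R$. Applying (5) to this set of indices, we get
$$\sum_c\tilde A_c^2\le\big(\eta^{1/12}+M^{2\delta}\eta^{\gamma/12}\big)R\,\Pi\le M^{-\nu}R\,\Pi.\tag{13}$$

For $u\in\operatorname{ran}\Pi$ and $w\in\ker\Pi$, we have $2|\langle A_cu,w\rangle|\le(R/L)\langle u,A_cu\rangle+L\|w\|^2$. This gives a block-diagonal majorant:
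$$Y\pm A_c\le\Pi Y+(R/L\pm1)\tilde A_c+13L(I-\Pi).$$
Let $\lambda=\nu\log M/(4L)$ and $\Phi(Y)=\operatorname{tr}e^{\lambda Y}$. We use the monotonicity of $\Phi$, then the Golden–Thompson inequality on $\operatorname{ran}\Pi$, and finally $e^y\le1+y+\frac12y^2e^{|y|}$. We obtain
$$\Phi(Y\pm A_c)\le Ne^{13\lambda L}+\operatorname{tr}\Big[\Pi e^{\lambda Y}\big(I+\lambda(R/L\pm1)\tilde A_c+2\lambda^2e^{2\lambda R}\tilde A_c^2\big)\Big].$$
Sum over $c$ and both signs. The terms $\pm\lambda\tilde A_c$ cancel. Moreover,
$$4\lambda Le^{2\lambda R}M^{-\nu}\le\nu(\log M)M^{-\nu/2}\le1.$$
Together with (13), this yields
$$\sum_{c,\pm}\big(\Phi(Y\pm A_c)-\Phi(Y)\big)\le2MNe^{13\lambda L}+3\lambda\frac RL\,\Phi(Y).$$
The left side is the generator of $(Y_s)$ applied to $\Phi$.

Put $C_1=16+16/\nu$. Let $\tau$ be the first time at which (12) fails or $Y_s$ has an eigenvalue above $C_1L$. The process $\Phi(Y_{s\wedge\tau})$ is bounded. Dynkin's formula and Gronwall's lemma give
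$$\mathbb E\,\Phi(Y_{t\wedge\tau})\le\big(N+2MNe^{13\lambda L}\big)e^{3\lambda L}\le3M^3e^{16\lambda L}=3M^{-1}e^{C_1\lambda L}.$$
By Markov's inequality and the symmetry of the process,
$$\mathbb P\Big(\sup_{s\le t}\|Y_s\|>C_1L\Big)\le6\eta^{1/6}+6/M\le M^{-\nu}.\tag{14}$$

**Step 3: return to Bernoulli variables.** Restart the process each time its displacement exceeds $C_1L$ in norm. The jumps have norm at most $L$, so each such displacement is at most $C_2L$, where $C_2=C_1+1$. The strong Markov property and (14) give $\mathbb P(\|Y_t\|>kC_2L)\le M^{-k\nu}$ for all integers $k\ge1$. Hence
$$\mathbb E\big(\|Y_t\|-kC_2L\big)_+\le2C_2LM^{-k\nu}.\tag{15}$$

Realize $X_c$ as the indicator of $\{P_c^+(t)\ge1\}$. Then
$$Z:=\sum_c(X_c-\varepsilon)A_c=\frac\varepsilon t\,\mathbb E\big[Y_t\mid(X_c)_c\big].$$
Since $\varepsilon\le t$, Jensen's inequality shows that $Z$ also satisfies (15). Therefore $\mathbb P(\|Z\|>(k+2)C_2L)\le M^{-k\nu}$. Take $k=\lceil b/\nu\rceil$. ∎

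### 5.3. Conclusion

Let $d\ge3$ and $\gamma=1/(d+1)$. Let $\delta$ be given by Proposition 5.3, and put $K=\lceil n^{1+\delta/2}\rceil$. For a $K$-pattern $\Lambda$, we check the hypotheses with $A_c=[\chi_c]_\Lambda$ and $R=\rho_n$.

- By definition, $\sum A_c=I$ and $\|A_c\|\le\rho_n\le1$.
- Since $d\ge3$ and $\rho_n\gtrsim n^{-2}$, we have $\rho_n\ge M^{\gamma-1}$.
- We have $\operatorname{tr}A_c=\#\Lambda/M\lesssim(K/n)^dN_d(n)/M\lesssim M^{\delta/2}\rho_n$.
- Let $u\in E_\Lambda$ be a unit vector. Hölder's inequality, Proposition 3.2 and Lemma 5.1 give
$$\sum_{c\in J}\int_c|u|^2\le(\#J/M)^{2/(d+1)}\|u\|_p^2\le M^\delta(\#J/M)^\gamma.$$

There are at most $M^{2d+2}$ classes, so we take $b=2d+3$. Put $f=\chi_{\omega^n_\varepsilon}-\varepsilon$. By a union bound and Lemma 4.3, with high probability,
$$\|F_K*f\|_*\lesssim\sqrt{\varepsilon\rho_n}+\rho_n.$$
Lemma 4.2 with $\kappa=\delta/8$ gives
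$$\big\|\,|\chi_c-F_K*\chi_c|\,\big\|_*\lesssim n^{-2-\delta/8}=o(\rho_n/\log n).$$
By Lemma 5.2, $\|f-F_K*f\|_*$ therefore satisfies the same bound as $\|F_K*f\|_*$. This proves (ii), and completes the proof of Theorem 1.2. ∎

*Proof of Corollary 1.3.* For $d\ge3$, combine Theorem 1.2 with Proposition 1.1. For $d=2$, use (3) with $U\asymp\sqrt{v\rho_n\log n}$. The term $\mu_1$ is still negligible, because $n^2\rho_n/\log n\to\infty$. We get
$$\sqrt{v\rho_n/\log n}\lesssim\varepsilon-g_1\lesssim\sqrt{v\rho_n\log n},$$
and Proposition 1.1 gives the stated estimate.

For the last assertion, consider the $n^{d-1}$ independent rows of cells parallel to the first axis. By the central limit theorem, with high probability one of them has a proportion of selected cells at most $\varepsilon-n^{-1/2}$. The geodesic through the centres of its cells gives $2\alpha\le\varepsilon-n^{-1/2}<g_1$. ∎

*Proof of Corollary 1.4.* If $\varepsilon/\rho_n\to\infty$, apply (ii). If $\varepsilon/\rho_n\to0$, apply Theorem 1.5(b), noting that $|\omega_\varepsilon^n|/\varepsilon$ is bounded in probability. If $\varepsilon/\rho_n$ tends to a finite positive limit along a subsequence, then $vn^d\to\infty$ along it, and (i) keeps $g_1/\varepsilon$ away from $1$. ∎

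## Appendix. An arithmetic problem: lattice points of a sphere in a cube

We prove Proposition 1.1. From the text we use only Lemmas 2.1, 4.1 and 5.1, which do not depend on it.

Lemmas 2.1 and 4.1 give $\rho_n\asymp n^{-d}N_d(n)$. The pigeonhole principle in $\{1,\dots,n\}^d$, and slicing, give
$$n^{d-2}/d\le N_d(n)\le nN_{d-1}(n).$$
It therefore suffices to estimate $N_2$ and $N_4$, and to prove that $N_5(n)\lesssim n^3$.

**Dimension 2.** If an $n$-pattern has at least three points, then $m\lesssim n^{10}$ by Lemma 5.1. The divisor bound gives $\log\#S_m\lesssim\log n/\log\log n$. Conversely, let $m$ be the product of the first $j$ primes congruent to $1$ modulo $4$, with $j$ maximal subject to $m\le n^2/10$. Then $S_m$ fits in an $n$-cube, $\#S_m=4\cdot2^j$, and $j\asymp\log n/\log\log n$.

**Lower bound in dimension 4.** Choose $m=3^j\prod_{3\le p\le\log n}p$ in $(n^2/30,n^2/10]$. Jacobi's formula gives $\#S_m=8\sum_{k\mid m}k\gtrsim n^2\log\log n$.

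**Upper bounds in dimensions 4 and 5.** We use the circle method with Kloosterman's refinement [12, Ch. 20]. It suffices to bound, uniformly in $\xi\in\mathbb R^d$,
$$\mathcal N=\sum_{y\in S_m}e^{-\pi|y-\xi|^2/n^2}=\int_0^1\Theta(s)e(-ms)\,ds,\qquad\Theta(s)=\sum_{y\in\mathbb Z^d}e^{-\pi|y-\xi|^2/n^2}e(s|y|^2).$$

The Farey dissection of order $n$ writes $s=a/q+\theta$ with $(a,q)=1$, $q\le n$ and $|\theta|\le1/(qn)$. For given $q$ and $\theta$, the admissible $a$ are those whose inverse $\bar a$ modulo $q$ lies in a certain interval. All reduced residues are admissible when $|\theta|<1/(2qn)$.

Poisson summation gives
$$\Theta(a/q+\theta)=q^{-d}\sum_{h\in\mathbb Z^d}H(a,h;q)\,\mathcal I(\theta,h/q),\qquad H(a,h;q)=\sum_{y\bmod q}e\Big(\frac{a|y|^2+h\cdot y}q\Big).$$
Here $|H|\le(2q)^{d/2}$, and $\mathcal I$ is a Gaussian integral independent of $a$. With $D=|1-2i\theta n^2|$,
$$|\mathcal I(\theta,w)|=n^dD^{-d/2}\exp\big(-\pi n^2|w-2\theta\xi|^2/D^2\big).$$
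Since $qD/n\le3$, we have $\sum_h|\mathcal I(\theta,h/q)|\lesssim n^dD^{-d/2}$. Also $\int_{\mathbb R}D^{-d/2}d\theta\lesssim n^{-2}$. For $d=5$, this already gives
$$\mathcal N\lesssim n^3\sum_qq^{-3/2}\lesssim n^3.$$

Now let $d=4$. An $n$-pattern contained in a hyperplane is covered by $n^2$ lines, so it has at most $2n^2$ points. By Lemma 5.1, we may thus assume that $m\lesssim n^{18}$. For $l\in\mathbb Z$, consider
$$\sum_{a\bmod q,\ (a,q)=1}H(a,h;q)\,e\Big(\frac{l\bar a-ma}q\Big).$$
By the Chinese remainder theorem, this sum factors over the prime powers $p^j$ exactly dividing $q$. Each factor has modulus at most $p^{3j}$, or $4p^{3j}$ if $p=2$. When $j=1$ and $p\nmid2m$, completing the square turns the factor into $p^2$ times a Kloosterman sum. By Weil's bound [12, Ch. 11], its modulus is then at most $2p^{5/2}$.

The whole sum is therefore at most $4q^3\psi(q)$ in modulus. Here $\psi$ is multiplicative, $\psi(p)=2p^{-1/2}$ for $p\nmid2m$, and $\psi=1$ on all other prime powers.

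Restricting $\bar a$ to an interval costs a factor $O(\log2q)$, by Fourier expansion of its indicator. This is needed only for $|\theta|\ge1/(2qn)$, where $\int D^{-2}d\theta\le q/n^3$. Hence
$$\mathcal N\lesssim n^2\sum_q\frac{\psi(q)}q+n\log n\sum_{q\le n}\psi(q).$$
Euler products give
$$\sum_q\frac{\psi(q)}q\lesssim\prod_{p\mid m}(1-p^{-1})^{-1}\lesssim\log\log n$$
and
$$\sum_{q\le n}\psi(q)\le n^{3/4}\sum_q\frac{\psi(q)}{q^{3/4}}\lesssim n^{3/4}\prod_{p\mid m}3=n^{3/4+o(1)}.$$
Thus $N_4(n)\lesssim n^2\log\log n$. ∎
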